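\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Optimal speeds for smoothed extreme value estimates\\
of smooth Poisson point process boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process of intensity $nc$, with $c$ an unknown constant, is observed
under the graph of a positive $C^\beta$ function on $[0,1]^d$, $\beta>1$. The
boundary is estimated at an interior point by adding up, over the cells of a
deterministic partition, arbitrary functions of the cell maximum and of the
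cell count. We prove that the best speed of convergence of such estimates is
exactly $n^{\beta(d+2)/((d+1)(2\beta+d))}$, which is below the minimax speed
by a power of $n$. It is attained by a weighted sum of maxima over interlaced,
disconnected cells. For $C^2$ boundaries on $[0,1]$, where the minimax speed
is $n^{2/3}$, this gives $n^{3/5}$ with a centered Gaussian limit. If the
partition is also required to be equidistant, the best speed of the estimate
of Girard and Menneteau over all deterministic weights is $n^{10/17}$.
\end{abstract}

\section{Introduction}

A classical problem in support estimation is to recover a set
\begin{equation}
S=\{(x,y):x\in E,\ 0\le y\le f(x)\},\qquad E=[0,1]^d, \label{defS}
\end{equation}
from about $n$ points scattered uniformly inside it. In econometrics, $f$ is a
production frontier, and in image analysis it is an edge. \textsc{Geffroy}~(1964)
cut $E$ into cells and kept the highest ordinate above each of them. Two
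families of methods have grown out of this idea.

\begin{enumerate}
\item[(a)] A polynomial can be fitted locally above the data, by solving a
constrained optimization problem. For $f$ of smoothness $\beta$ this leads to
the minimax speed $n^{\beta/(\beta+d)}$; see \textsc{Korostelev} \&
\textsc{Tsybakov}~(1993) and, for pointwise results when $d=1$,
\textsc{Hall} \textit{et al}~(1998) and \textsc{Jirak} \textit{et al}~(2014).

\item[(b)] The cell maxima can be averaged with kernel or projection weights,
as in \textsc{Girard} \& \textsc{Jacob}~(2003, 2004). The resulting estimates
are explicit and asymptotically Gaussian. \textsc{Girard} \&
\textsc{Menneteau}~(2005) allow general partitions and weights, and correct
each maximum by means of the number of points in its cell. For $\beta\le1$,
they reach the minimax speed up to an arbitrarily slow factor.
\end{enumerate}

\noindent For smoother boundaries, the results of type (b) are weaker. When
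$d=1$ and $f$ is $C^2$ with periodic boundary conditions, \textsc{Girard} \&
\textsc{Menneteau}~(2005) obtain $n^{1/2}$ up to logarithmic factors. They
point out the gap with $n^{2/3}$ and suggest wavelet expansions as a way to
reduce it. The best speed we know of in this family is $n^{5/9}$, again up to
logarithmic factors; see \textsc{Menneteau}~(2008) and \textsc{Girard} \&
\textsc{Menneteau}~(2008), Corollary~3.

Here, we determine how far approach (b) can go, for every $d\ge1$ and
$\beta>1$, for a Poisson process with unknown constant intensity. Put
\begin{equation}
v_n^*=n^{\frac{\beta(d+2)}{(d+1)(2\beta+d)}}. \label{defv}
\end{equation}
We show that: i) no sum of functions of the individual cell maxima and counts,
over a deterministic measurable partition, converges faster than $v_n^*$ on
the class $C^\beta$; ii) a weighted sum of maxima attains $v_n^*$, with a
centered Gaussian limit when $\beta$ is an integer; iii) on equidistant
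partitions of $[0,1]$, the estimate of \textsc{Girard} \&
\textsc{Menneteau}~(2005) has the smaller optimal speed
$n^{5\beta/(7\beta+3)}$. The exponent in (\ref{defv}) is less than
$\beta/(\beta+d)$ as soon as $\beta>1$. Thus, Lipschitz regularity is the
exact point beyond which these estimates lose the minimax exponent.

The closest work outside this family is that of \textsc{Rei\ss} \&
\textsc{Selk}~(2017). For $d=1$, with known intensity and Lipschitz constant,
their Theorem~2.1 gives an unbiased estimate of $\int fw$ with variance
$O(n^{-3/2}\|w\|_2^2)$. Taking for $w$ a kernel of high order yields the
speed (\ref{defv}) for $d=1$. Their statistic uses all the points of a strip
adjacent to each cell extreme, so this implies neither i) nor ii). Our
construction relies on Richardson extrapolation, known in statistics as the
generalized jackknife (\textsc{Schucany} \textit{et al}~(1971)). Our lower
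bound compares a change of expectation with a variance, as do the
Cram\'er--Rao inequality and the bounds of \textsc{Derumigny} \&
\textsc{Schmidt-Hieber}~(2023), who also treat a boundary model. Those
inequalities hold for all estimates, and so cannot separate (b) from (a). We
use one which holds cell by cell, after averaging over vertical dilations in
the manner of the Hunt--Stein argument.

\section{The boundary estimates}\label{secest}

Fix $\beta>1$ and $x_0\in(0,1)^d$. Let $C^\beta$ be the Banach space of
functions on $E$ with continuous partial derivatives up to order
$\lfloor\beta\rfloor$, those of highest order being
$(\beta-\lfloor\beta\rfloor)$-H\"older if $\beta$ is not an integer. Let
$C^\beta_+$ be the open subset of positive functions. Under $\PP_{f,c}$, with
$f\in C_+^\beta$ and $c>0$, we observe a Poisson process of intensity $nc$ on
the set (\ref{defS}). The Lebesgue measure of a set $I$ is written $|I|$.

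Let $\{I_{n,r}:1\le r\le k_n\}$ be a measurable partition of $E$. Denote by
$N_{n,r}$ the number of points above $I_{n,r}$ and by $Y^*_{n,r}$ their
largest ordinate. If $N_{n,r}=0$, both $Y^*_{n,r}$ and $Y^*_{n,r}/N_{n,r}$ are
set to $0$. We call \emph{additive} any estimate of $f(x_0)$ of the form
\begin{equation}
T_n=\sum_{r=1}^{k_n}\phi_{n,r}\left(Y^*_{n,r},N_{n,r}\right), \label{add}
\end{equation}
where the $\phi_{n,r}$ are real Borel functions. The partition and the
functions may depend on $n$, $\beta$ and $x_0$, but not on the data or on
$(f,c)$. The number, the sizes and the shapes of the cells are free. The main
examples are the weighted sums
\begin{equation}
\widehat f_n=\sum_{r=1}^{k_n}\omega_{n,r}
\left(1+\frac{\iota}{N_{n,r}}\right)Y^*_{n,r},
\qquad \omega_{n,r}\in\R,\quad\iota\in\{0,1\}. \label{lin}
\end{equation}
The case $\iota=1$ is the general estimate of \textsc{Girard} \&
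\textsc{Menneteau}~(2005), and the case $\iota=0$ contains the uncorrected
kernel and projection estimates. The global correction of
\textsc{Menneteau}~(2008), which adds a multiple of
$\sum_rY^*_{n,r}/N_{n,r}$, is also of the form (\ref{add}).

We now describe the weighted sum which will prove optimal. Set
\[
\ell=\ell_n=n^{-1/(d+1)},\qquad \gamma=\frac{\beta(d+2)}{2\beta+d},
\]
so that $v_n^*=\ell^{-\gamma}$ and $\gamma<\min(\beta,1+d/2)$. The idea is
easiest to see for an affine boundary. Dilate a cell by $2$ about its center,
and keep a finely spread fraction $2^{-d-1}$ of the result. The error of the
maximum is then approximately doubled in distribution, whatever the slope and
the intensity, so that the weights $2$ and $-1$ cancel the bias. Curvature
calls for more than two cells.

Let $J=d+3$ and $\alpha_i=(-1)^{i-1}\binom Ji$ for $1\le i\le J$. Then
\begin{equation}
\sum_i\alpha_i=1,\qquad\sum_i\alpha_i\,i^q=0\ \ (1\le q<J),\qquad
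\sum_j\alpha_je^{-jt}=1-(1-e^{-t})^J. \label{alpha}
\end{equation}
We use the following ingredients:
\begin{itemize}
\item an even $C^\infty$ probability density $\psi$ supported in
$[-1/2,1/2]^d$, and $\theta=(J^3\|\psi\|_\infty)^{-1}$;
\item a $C^\infty$ kernel $K$ supported in $[-1,1]^d$, with integral $1$ and
vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$;
\item a bandwidth $h=(v_n^*)^{-1/\beta}u_n^{-2/d}$, where $1\le u_n=n^{o(1)}$.
\end{itemize}
Take $n$ large. For $1\le i,j\le J$, and for each point $x_z=x_0+J\ell z$,
$z\in\mathbb Z^d$, such that $\|x_z-x_0\|_\infty\le2h$, put
\[
p_{i,j,z}(x)=\frac{\theta j}{i^{d+1}}\,\psi\left(\frac{x-x_z}{i\ell}\right).
\]
The sum of all these functions is at most $1$. Cut $E$ into cubes of side
$1/n$. In each cube $\mathcal C$, take disjoint parallel slabs of measures
$\int_{\mathcal C}p_{i,j,z}$, and let $I_{i,j,z}$ be the union of the slabs
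with label $(i,j,z)$. The rest of $E$ forms one more cell, with weight $0$.
The \emph{interlaced estimate} is the following instance of (\ref{lin}):
\begin{equation}
\begin{gathered}
\widehat f_n=\sum_z\omega_z\zeta_z,\qquad
\omega_z=\left(\frac{J\ell}h\right)^dK\left(\frac{J\ell z}h\right),\\
\zeta_z=\sum_{i,j=1}^J\alpha_i\alpha_j
\left(1+\frac{\iota}{N_{i,j,z}}\right)Y^*_{i,j,z}.
\end{gathered} \label{inter}
\end{equation}

\section{Main results}\label{secmain}

The lower bound holds in probability and in any neighborhood of any parameter.
It requires no moment assumption on the estimate.

\begin{theorem}\label{low}
Let $\mathcal U$ be a nonempty open subset of $C_+^\beta\times(0,\infty)$.
There exist $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and every
additive estimate $T_n$,
\[
\sup_{(f,c)\in\mathcal U}\PP_{f,c}\left(v_n^*\,|T_n-f(x_0)|>\delta\right)>\frac15 .
\]
\end{theorem}

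\noindent Limit theorems are usually stated for a fixed boundary. Say that
$(T_n)$ \emph{has speed $v_n$ at} $(f,c)$ if $v_n(T_n-f(x_0))$ is bounded in
probability under $\PP_{f,c}$. The next result excludes any limit theorem on
$C_+^\beta$ with a normalization of larger order than $v_n^*$.

\begin{corollary}\label{baire}
Let $(T_n)$ be additive and $\limsup v_n/v_n^*=\infty$. The set of $(f,c)$ at
which $(T_n)$ has speed $v_n$ is meagre in $C_+^\beta\times(0,\infty)$. For
the weighted sums (\ref{lin}), and for each fixed $c$, the set of such $f$ is
meagre in $C_+^\beta$.
\end{corollary}

\noindent In particular, letting the weights in (\ref{lin}) depend on $c$ does
not help. For the converse, let $V$ have density $\psi$, let $\Gamma_j$ have
distribution function
\[
y\mapsto\exp\left(-c\theta j\,\E(\langle\nabla f(x_0),V\rangle-y)_+\right),
\]
and put $\tau^2=\sum_{i,j}\alpha_i^2\alpha_j^2\,i^2\,\V(\Gamma_j)>0$.

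\begin{theorem}\label{up}
Let $\widehat f_n$ be the interlaced estimate. Assume that $\iota=0$, or that
$\iota=1$ and $\gamma<4$.\newline
a) If $u_n=1$, then $\E_{f,c}(\widehat f_n-f(x_0))^2=O((v_n^*)^{-2})$,
uniformly on every set of parameters where $\|f\|_{C^\beta}$, $1/\min f$, $c$
and $1/c$ are bounded.\newline
b) If $u_n\to\infty$, or if $u_n=1$ and $\beta$ is an integer, then for all
$(f,c)$,
\[
\frac{v_n^*}{u_n}\left(\widehat f_n-f(x_0)\right)
\underset{\mathcal D}{\rightarrow}N\left(0,J^d\|K\|_2^2\,\tau^2\right).
\]
\end{theorem}

\noindent The condition $\gamma<4$ holds whenever $\beta\le4$ or $d\le6$. The
limiting variance depends on $c$ and on the slope of $f$, but it can be
estimated directly. With $e_1=(1,0,\dots,0)$, define
\[
\widehat\sigma_n^2=\frac16\sum_z\omega_z^2
\left(\zeta_{z+e_1}-2\zeta_z+\zeta_{z-e_1}\right)^2 .
\]

\begin{corollary}\label{stud}
Under the conditions of Theorem~\ref{up}~b),
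$(\widehat f_n-f(x_0))/\widehat\sigma_n\underset{\mathcal D}{\rightarrow}N(0,1)$.
\end{corollary}

\noindent\textbf{Remark.} Assumption (H.2) of \textsc{Girard} \&
\textsc{Menneteau}~(2005) requires that $n|I_{n,r}|$ times the oscillation of
$f$ on $I_{n,r}$ tend to $0$. For the cells $I_{i,j,z}$, this product is of
order one when $\nabla f(x_0)\neq0$. The bias of each maximum is then as large
as its standard deviation, and the signed weights remove it. The purpose of
the construction is to show that Theorem~\ref{low} is sharp, and its constants
are far from optimized. Note also that Theorem~\ref{low} does not cover
data-driven partitions, thresholding, or statistics using further points of
each cell.

\section{Proofs of the main results}\label{secproofs}

For the lower bound, we first bound the response of one cell to a small
displacement of the boundary (Lemma~\ref{cell}). The bound involves a
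geometric quantity, which is controlled for cells of any shape by tilting the
boundary (Lemma~\ref{geom}). Characteristic functions are then used to put the
cells together (Proposition~\ref{prolow}). For the upper bound, we compute the
bias of a cell maximum up to an exponentially small term (Lemma~\ref{bias}),
and show that it cancels in $\zeta_z$ (Proposition~\ref{block}). Two auxiliary
lemmas are proved in the Appendix.

\subsection{The lower bound}

Fix $c>0$, $\eta>0$, a measurable set $I\subset E$ with $|I|>0$, and
continuous functions $f$ and $g$ with $0<m\le f\le M$ and $0\le g\le1$. Let
$N$ and $Y$ be the count and the maximum above $I$. In this subsection, $C$
denotes constants depending only on $d,m,M,c,\eta$. For $y>0$, set
\begin{itemize}
\item $a(y)=nc\,|\{x\in I:f(x)\ge y\}|$,
\item $U(y)=\int_0^ya(t)\,dt=nc\int_I\min(f,y)$,
\item $\mu=U(M)=\E(N)$ and $G(y)=U(y)/\mu$.
\end{itemize}
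The function $a/U$ is nonincreasing, is at most $1/y$, and is almost
everywhere the derivative of $\log G$. We have
$\PP(N=k,Y\le y)=e^{-\mu}U(y)^k/k!$. Hence, given $N=k$, the distribution
function of $Y$ is $G^k$, and given $Y=y>0$, the variable $N-1$ is Poisson
with mean $U(y)$. Moreover, $\PP(N=k+1,Y\in dy)=\PP(N=k)G(y)^ka(y)\,dy$, so
that for any $Q\ge0$,
\begin{equation}
nc\int_I\E\left(\int_0^{f(x)}Q(y,N+1)\,G(y)^N\,dy\right)dx\le\E\,Q(Y,N).
\label{dens}
\end{equation}
Choose $0<\rho_0\le\min(m/20,M\eta)$. For $x\in I$ and $k\ge0$, let
$\rho(x,k)$ be the largest $\rho\in(0,\rho_0]$ such that
$G(f(x)-\rho)^k\ge G(f(x))^k/2$. Thus
\begin{equation}
k\int_{f(x)-\rho(x,k)}^{f(x)}\frac{a(y)}{U(y)}\,dy\le\log2,
\quad\text{with equality if }\rho(x,k)<\rho_0. \label{rho}
\end{equation}
The geometric quantity announced above is
\[
\Lambda(x)=\E\left(\frac{G(f(x))^N}{\rho(x,N)}\right).
\]
Finally, for a bounded complex Borel function $\varphi$, put
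\begin{equation}
D\varphi=nc\int_Ig(x)\,\E\left(\varphi(\max(Y,f(x)),N+1)-\varphi(Y,N)\right)dx.
\label{defD}
\end{equation}
By Lemma~\ref{russo} in the Appendix, $D\varphi$ is the rate of change of
$\E\varphi(Y,N)$ when $f$ moves in the direction $g$. It is unchanged if a
constant is added to $\varphi$.

\begin{lemma}\label{cell}
Let $\varphi_t(y,k)=\varphi(e^ty,k)-\E\varphi(e^tY,N)$. Then
\[
\int_{-\eta}^{\eta}|D\varphi_t|^2dt\le
C\,n\int_Ig\,(1+\Lambda)\,dx\ \int_{-2\eta}^{2\eta}\E|\varphi_t(Y,N)|^2dt .
\]
\end{lemma}

\begin{proof}
Let $b^+(y)=nc\int_Ig\ind_{\{f>y\}}$ and $b^-(y)=nc\int_Ig\ind_{\{f\le y\}}$.
Separating the cases $Y<f(x)$ and $Y\ge f(x)$ gives
$D\varphi_t=D_1(t)-D_2(t)+D_3(t)$, where
\begin{align*}
D_1(t)&=nc\int_Ig(x)\,\E\left(\varphi_t(f(x),N+1)\,G(f(x))^N\right)dx,\\
D_2(t)&=\E\left(b^+(Y)\,\varphi_t(Y,N)\right),\\
D_3(t)&=\E\left(b^-(Y)\,(\varphi_t(Y,N+1)-\varphi_t(Y,N))\right).
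\end{align*}
Since $b^-(0)=0$, the conditional Poisson distribution of $N-1$ yields
\[
D_3(t)=\E\left(\ind_{\{Y>0\}}b^-(Y)
\left(\frac{N-1}{U(Y)}-1\right)\varphi_t(Y,N)\right).
\]
The factor multiplying $\varphi_t$ has conditional second moment
$b^-(Y)^2/U(Y)$, and $U\ge m\,b^-$. Therefore
\begin{equation}
|D_3(t)|^2\le\frac{nc}m\left(\int_Ig\right)\E|\varphi_t(Y,N)|^2. \label{D3}
\end{equation}
Next, $\E(NG(y)^N)=U(y)\PP(Y<y)$, and (\ref{rho}) gives
$k\,a(f(x))/U(f(x))\le1/\rho(x,k)$. Hence $a(f(x))\PP(Y<f(x))\le\Lambda(x)$.
By symmetry in $x$ and $x'$,
\[
\E\,b^+(Y)^2\le2(nc)^2\int_I\int_Ig(x)\ind_{\{f(x')\ge f(x)\}}
\PP(Y<f(x))\,dx'dx\le2nc\int_Ig\Lambda,
\]
and so
\begin{equation}
|D_2(t)|^2\le2nc\left(\int_Ig\Lambda\right)\E|\varphi_t(Y,N)|^2. \label{D2}
\end{equation}

The term $D_1$ involves the values of $\varphi_t$ on the boundary itself, and
this is where the average over $t$ is needed. For all real $v$, the
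definition of $\varphi_t$ gives the identity
\[
\varphi_t(y,k)=\varphi_t(e^{-v}y,k)+\varphi_{t+v}(e^{-v}y,k)
-\varphi_{t+v}(e^{-2v}y,k).
\]
Put $Q_j(y,k)=\int_{-j\eta}^{j\eta}|\varphi_t(y,k)|^2dt$ for $j=1,2$. For
$0\le v\le\eta$, it follows that
\[
Q_1(y,k)\le6\,Q_2(e^{-v}y,k)+3\,Q_2(e^{-2v}y,k).
\]
Take $y\in[m,M]$ and $0<\rho\le\rho_0$, and integrate over
$0\le v\le\rho/(2M)$. The points $e^{-v}y$ and $e^{-2v}y$ stay in
$[y-\rho,y]$, and $y-\rho\ge m/2$. A change of variables gives
\[
\rho\,Q_1(y,k)\le C\int_{y-\rho}^yQ_2(y',k)\,dy'.
\]
By the definition of $\rho(x,k)$, we deduce that
\[
\rho(x,k)\,G(f(x))^k\,Q_1(f(x),k+1)\le C\int_0^{f(x)}Q_2(y,k+1)\,G(y)^k\,dy .
\]
The Cauchy--Schwarz inequality, $g^2\le g$ and (\ref{dens}) now yield
\begin{align*}
\int_{-\eta}^\eta|D_1(t)|^2dt
&\le\left(nc\int_Ig\Lambda\right)
nc\int_I\E\left(\rho(x,N)G(f(x))^NQ_1(f(x),N+1)\right)dx\\
&\le C\left(n\int_Ig\Lambda\right)\E\,Q_2(Y,N).
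\end{align*}
Together with (\ref{D3}) and (\ref{D2}), this proves the lemma.
\end{proof}

\noindent The quantity $\Lambda$ is large when the cell follows a level set of
$f$. The second part of the next lemma shows that no cell can do so for many
slopes at once. Let $\mathcal S=[-\eta,\eta]^d$.

\begin{lemma}\label{geom}
Let $x\in I$.\newline
i) $\Lambda(x)\le1/\rho_0+Cn|I|$.\newline
ii) Assume that $\rho_0=\ell$, and that $f_s=f+\langle s,\cdot-x_0\rangle$
takes its values in $[m,M]$ for all $s\in\mathcal S$. If $\Lambda_s$ denotes
$\Lambda$ computed for $f_s$, then
\[
\int_{\mathcal S}\Lambda_s(x)\,ds\le C/\ell .
\]
\end{lemma}

\begin{proof}
i) If $\rho(x,k)<\rho_0$, then (\ref{rho}) and $a(y)/U(y)\le1/y$ give
$1/\rho(x,k)\le Ck$. It remains to note that $\E(N)\le ncM|I|$.

\noindent ii) We first work with the boundary $f$. Put $\Delta=f(x)-Y$ and
\[
q(t)=t^{-1+1/d}\,\ind_{(0,2\ell]}(t),\qquad
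\Theta=(N-1)\frac{a(Y)}{U(Y)}\ind_{\{Y>0\}}.
\]
Let $k$ be such that $\rho=\rho(x,k)<\ell$. Equality holds in (\ref{rho}) and
$a/U$ is nonincreasing, so $G(f(x)-2\rho)^k\le G(f(x))^k/4$. Hence
\[
\PP(\rho\le\Delta\le2\rho\mid N=k)\ge G(f(x))^k/4 .
\]
On $\{N=k,\ \rho\le\Delta\le2\rho\}$, the same two facts give
$k\,a(Y)/U(Y)\ge(\log2)/\rho$. Thus $\Theta\ge(\log2)/\rho-2/m\ge1/(2\rho)$
on this event, and
\[
1/\rho\le(2\Theta)^{1/d}(\Delta/2)^{-1+1/d}=2\,\Theta^{1/d}q(\Delta).
\]
We sum over $k$. Since $\E(\Theta\mid Y)=a(Y)$ on $\{Y>0\}$, and $q(\Delta)=0$
on $\{Y=0\}$, Jensen's inequality leads to
\[
\Lambda(x)\le\frac1\ell+8\,\E\left(\Theta^{1/d}q(\Delta)\right)
\le\frac1\ell+8\,\E\left(a(Y)^{1/d}q(\Delta)\right).
\]
Let $X^*$ be the abscissa of the highest point. Given $Y>0$, it is uniform on
a set of measure $a(Y)/(nc)$. A ball of radius $t$ has measure at most
$(2t)^d$, so that $\E(\|X^*-x\|_1\mid Y)\ge C^{-1}(a(Y)/n)^{1/d}$. Therefore
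\begin{equation}
\Lambda(x)\le\frac1\ell+Cn^{1/d}\,\E\left(\|X^*-x\|_1\,q(\Delta)\right).
\label{lam}
\end{equation}

Now apply (\ref{lam}) to each $f_s$, with all the processes built on one
probability space. Let $(X_i,Z_i)$ be a Poisson process of intensity $nc$ on
$I\times[0,M]$. The points $(X_i,f_s(X_i)-Z_i)$ with nonnegative ordinate form
the process with boundary $f_s$. If there is at least one point $(X_i,Z_i)$,
put
\[
\widetilde\Delta(s)=\min_i\left(f_s(x)-f_s(X_i)+Z_i\right).
\]
Then $\Delta=\min(\widetilde\Delta(s),f_s(x))$, so
$q(\Delta)=q(\widetilde\Delta(s))$. The function $\widetilde\Delta$ is concave
and piecewise affine, and its gradient is $x-X^*$ at almost every $s$ where
$q(\Delta)\ne0$. On a line parallel to the $j$th axis it has at most two
monotone pieces, whence
\[
\int_{-\eta}^\eta|\partial_j\widetilde\Delta(s)|\,q(\widetilde\Delta(s))\,ds_j
\le2\int q=2d\,(2\ell)^{1/d}.
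\]
Integrating over the other coordinates and summing over $j$, we obtain from
(\ref{lam}) that $\int_{\mathcal S}\Lambda_s(x)\,ds\le C/\ell+C(n\ell)^{1/d}$.
Finally, $(n\ell)^{1/d}=1/\ell$.
\end{proof}

\begin{proposition}\label{prolow}
Theorem~\ref{low} holds with $v_n^*$ replaced by $(nL_n)^{\beta/(2\beta+d)}$,
where
\[
L_n=\min\left(1/\ell,\ 1+n\max_r|I_{n,r}|\right).
\]
\end{proposition}

\begin{proof}
Let $(f_0,c_0)\in\mathcal U$, and in this proof put
$h=(nL_n)^{-1/(2\beta+d)}$. Fix a $C^\infty$ function $g_0:\R^d\to[0,1]$
supported in $[-1,1]^d$, with $g_0(0)=1$. Set $g=g_0((\cdot-x_0)/h)$ and
\[
f_{s,\varepsilon}=f_0+\langle s,\cdot-x_0\rangle+\varepsilon g .
\]
We have $\|g\|_{C^\beta}=O(h^{-\beta})$. Hence there are $\eta\in(0,1/10]$,
$m$ and $M$, independent of $n$ and of the estimate, such that
$0<m\le f_{s,\varepsilon}\le M$ and
\[
(e^tf_{s,\varepsilon},\,e^{-t}c_0)\in\mathcal U\quad\text{for }|t|\le2\eta,\
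s\in\mathcal S,\ 0\le\varepsilon\le\eta h^\beta .
\]
The process with this parameter is obtained from the process with parameter
$(f_{s,\varepsilon},c_0)$ by multiplying the ordinates by $e^t$.

Let $0<\delta\le\eta/(10\pi)$, and suppose that
$\PP_{f,c}(|T_n-f(x_0)|>\delta h^\beta)\le1/5$ on $\mathcal U$. We show that
$\delta$ is bounded from below. Put $\varepsilon_1=10\pi\delta h^\beta$,
$\xi=\pi/\varepsilon_1$, $\varphi^r=\exp(\mathrm i\xi\phi_{n,r})$ and
\[
\chi_r(t,s,\varepsilon)=
\E_{f_{s,\varepsilon},c_0}\,\varphi^r(e^tY^*_{n,r},N_{n,r}),
\qquad\chi=\prod_r\chi_r .
\]
The cells are independent, so $\chi$ is the expectation of
$\exp(\mathrm i\xi T_n)$ under the parameter
$(e^tf_{s,\varepsilon},e^{-t}c_0)$. Since $\xi\delta h^\beta=1/10$,
\[
\left|\chi(t,s,\varepsilon)
-\exp\left(\mathrm i\xi e^t(f_0(x_0)+\varepsilon)\right)\right|
\le\frac1{10}+\frac25=\frac12 .
\]
This has two consequences. First, $|\chi|\ge1/2$, and so
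\begin{equation}
\sum_r\left(1-|\chi_r|^2\right)\le-\log|\chi|^2\le\log4 . \label{sumvar}
\end{equation}
Second, for $|t|\le\eta$,
\begin{align}
\sum_r|\chi_r(t,s,\varepsilon_1)-\chi_r(t,s,0)|
&\ge|\chi(t,s,\varepsilon_1)-\chi(t,s,0)|\nonumber\\
&\ge|\exp(\mathrm i\pi e^t)-1|-1\ge1/2 . \label{move}
\end{align}

Cells of measure zero contribute to neither sum. To the other cells, apply
Lemma~\ref{cell} with the boundary $f_{s,\varepsilon}$ and $c=c_0$. Take
$\rho_0=\ell$ if $L_n=1/\ell$, which is allowed for large $n$, and
$\rho_0=\min(m/20,M\eta)$ otherwise. Write $D^r_{s,\varepsilon}$ for the
operator (\ref{defD}) of the cell $I_{n,r}$, and $\Lambda_{s,\varepsilon}(x)$
for the quantity $\Lambda(x)$ of the cell containing $x$. The variance of
$\varphi^r(e^tY^*_{n,r},N_{n,r})$ is $1-|\chi_r|^2$. By the Cauchy--Schwarz
inequality and (\ref{sumvar}),
\[
\sum_r\int_{-\eta}^\eta|D^r_{s,\varepsilon}\varphi^r_t|\,dt
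\le C\left(n\int_Eg\,(1+\Lambda_{s,\varepsilon})\,dx\right)^{1/2}.
\]
By Jensen's inequality and Lemma~\ref{geom}, the integral of the right-hand
side over $s\in\mathcal S$ is at most $C(nL_nh^d)^{1/2}=Ch^{-\beta}$.
Integrating (\ref{move}) over $t$ and $s$, and using Lemma~\ref{russo}, we get
\[
\tfrac12(2\eta)^{d+1}\le C\varepsilon_1h^{-\beta}=10\pi C\delta .
\]
This fails when $\delta$ is small enough, independently of $n$ and $T_n$.
\end{proof}

\noindent Since $(nL_n)^{\beta/(2\beta+d)}\le(n/\ell)^{\beta/(2\beta+d)}=v_n^*$,
Theorem~\ref{low} follows.\medskip

\noindent\textbf{Remark.} Theorem~\ref{low} also holds in the subspace of
periodic $C^\beta$ functions. Let $\Xi(x)\in\R^{2d}$ collect the cosines and
sines of the coordinates of $2\pi x$, and tilt by
$\langle s,\Xi(x)-\Xi(x_0)\rangle$ with $s\in[-\eta,\eta]^{2d}$. In
Lemma~\ref{geom}, the gradient becomes $\Xi(x)-\Xi(X^*)$, and the set
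$\{x':\|\Xi(x')-\Xi(x)\|_1\le t\}$ has measure at most $Ct^d$. The rest of the
proof is unchanged.\medskip

\begin{proof}[Proof of Corollary~\ref{baire}]
The parameters at which $(T_n)$ has speed $v_n$ lie in the union, over integers
$j\ge1$, of the sets
\[
\mathcal F_j=\left\{(f,c):\PP_{f,c}(v_n|T_n-f(x_0)|>j)\le1/5
\text{ for all }n\right\}.
\]
For fixed $n$, the map $(f,c)\mapsto\PP_{f,c}$ is continuous in total
variation. The above probability is therefore lower semicontinuous, and
$\mathcal F_j$ is closed. By Theorem~\ref{low}, its interior is empty. Now
consider a weighted sum (\ref{lin}) and fix $c$. If the closed set
$\{f:(f,c)\in\mathcal F_j\}$ contained a nonempty open set $\mathcal V$, then
by homogeneity $\mathcal F_j$ would contain the open set
$\{(e^tf,e^{-t}c):f\in\mathcal V,\ t<0\}$, which is impossible.
\end{proof}

\subsection{The upper bound}

From now on, constants may also depend on $\beta$, $\psi$, $K$ and a bound on
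$\|f\|_{C^\beta}$. They are uniform for $c$ in a compact subset of
$(0,\infty)$. Consider again a single cell $I$, with $m\le f\le M$. Let $X$ be
uniform on $I$, and set
\[
\lambda=nc|I|,\qquad\bar f=\E f(X),\qquad W=f(X)-\bar f,\qquad
H(y)=\E(W-y)_+ .
\]
If $|W|\le R\le m/2$, define
\begin{equation}
B_0=\int_{-R}^R\int_{(-y)_+}^{H(y)}\lambda e^{-\lambda t}\,dt\,dy,\qquad
B_1=\int_{-R}^R\int_{(-y)_+}^{H(y)}\frac{e^{-\lambda t}}{\bar f-t}\,dt\,dy .
\label{defB}
\end{equation}
These quantities do not depend on the choice of the bound $R$, because
$H(y)=(-y)_+$ for $|y|\ge R$. Note that $H\le R$ on $[-R,R]$.

\begin{lemma}\label{bias}
Assume that $\lambda\ge1$ and $|W|\le R\le m/2$. Then\newline
i) $\E((1+\iota/N)Y)=\bar f-(1-\iota)/\lambda+B_0+\iota B_1+O(e^{-m\lambda})$.\newline
ii) $0\le B_0\le\lambda R^2$ and $0\le B_1\le2B_0/(m\lambda)$.\newline
iii) $\E(Y-\bar f)^4\le C(R+1/\lambda)^4$ and $\E(Y/N)^4\le C\lambda^{-4}$.\newline
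iv) If $W$ is uniform on $[-R,R]$, then $B_0\ge(R/4)(1-e^{-\lambda R/4})$.
\end{lemma}

\begin{proof}
For $t>0$, put $A(t)=H^{-1}(t)+t$. Since $(-y)_+\le H(y)\le(R-y)_+$, we have
$0\le A\le R$. Also, $A(t)=0$ for $t\ge R$. For $y\ge-\bar f$, we have
$\PP(Y\le\bar f+y)=e^{-\lambda H(y)}$. We may thus write
\begin{equation}
Y=(\bar f-Z)_++A(Z),\qquad U(Y)=\lambda(\bar f-Z)_+, \label{repr}
\end{equation}
with $Z$ exponential of mean $1/\lambda$. Moreover, $A(t)$ is the length of
the interval $\{y:(-y)_+<t<H(y)\}$. By Fubini's theorem,
\[
B_0=\E A(Z),\qquad B_1=\E\left(\frac{A(Z)}{\lambda(\bar f-Z)}\right),
\]
which gives ii). Next, $\E(Y)=\bar f-(1-e^{-\mu})/\lambda+B_0$ with
$\mu=\lambda\bar f$. On $\{Y>0\}$, we have
$\E(1/N\mid Y)=(1-e^{-U(Y)})/U(Y)$, and so
\[
\E\left(\frac YN\right)=\E\left(\left(\frac1\lambda
+\frac{A(Z)}{\lambda(\bar f-Z)}\right)
\left(1-e^{-\lambda(\bar f-Z)_+}\right)\right).
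\]
The first factor lies in $[0,2/\lambda]$, and
$\E e^{-\lambda(\bar f-Z)_+}=(1+\mu)e^{-\mu}$. This proves i). Part iii)
follows from (\ref{repr}) and from
\[
\E\left(N^{-4}\ind_{\{N\ge1\}}\right)\le
\E\left(\frac{120}{(N+1)(N+2)(N+3)(N+4)}\right)\le120\,\mu^{-4}.
\]
In case iv), $A(t)=(\sqrt R-\sqrt t)^2$ on $(0,R]$, and this is at least $R/4$
for $t\le R/4$.
\end{proof}

\begin{proposition}\label{block}
Uniformly in $z$,\newline
i) $\E(\zeta_z)=f(x_z)+O(\ell^\beta+\ell^{1+d/2}+\iota\,\ell^4)$.\newline
ii) $\E(\zeta_z-\E\zeta_z)^4=O(\ell^4)$.\newline
iii) For fixed $(f,c)$, $\ell^{-2}\,\V(\zeta_z)\to\tau^2$.
\end{proposition}

\begin{proof}
For the cell $I_{i,j,z}$, put $w=i\ell$. Then $\lambda=c\theta j/w$, and we can
take $R=O(\ell)$. The variables $X$ and $x_z+wV$ give the same mass to each
cube of the grid of side $1/n$. They can therefore be coupled so that
\begin{equation}
\|X-x_z-wV\|_\infty\le1/n . \label{couple}
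\end{equation}
Part ii) follows from Lemma~\ref{bias}~iii). For iii), (\ref{couple}) gives
$W/w=\langle\nabla f(x_0),V\rangle+o(1)$ uniformly. Along any sequence of
indices $z$, the variable $(Y-\bar f)/w$ thus converges in distribution to
$\Gamma_j$, while $Y/(wN)\to1/(c\theta j)$ in probability. The fourth moments
are bounded, so the variances converge. Since the cells are independent, iii)
follows.

We turn to i). Let $P$ be the Taylor polynomial of degree
$\lfloor\beta\rfloor$ of $f(x_z+\cdot)$ at $0$. By (\ref{couple}),
$f(X)=P(wV)+O(\ell^\beta+1/n)$. Replacing $f(X)$ by $P(wV)$ changes $\bar f$
and $H$ by $O(\ell^\beta+1/n)$. As $\lambda R=O(1)$, the same is true of $B_0$
and $B_1$. We make this replacement, noting that $1/n\le\ell^{1+d/2}$.

The mean $\bar f$ is now the polynomial $\bar P(w)=\E P(wV)$, with constant
term $f(x_z)$. By (\ref{alpha}),
$\sum_i\alpha_i\bar P(i\ell)=f(x_z)+O(\ell^J)$, and the terms
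$1/\lambda=i\ell/(c\theta j)$ cancel in the sum over $i$. In view of
Lemma~\ref{bias}~i), it is enough to prove that
\begin{equation}
S_0:=\sum_{i,j}\alpha_i\alpha_jB_0=O(\ell^{(J+3)/2}),\qquad
S_1:=\sum_{i,j}\alpha_i\alpha_jB_1=O(\ell^4). \label{goal}
\end{equation}
Let $s$ be the Euclidean norm of $\nabla f(x_z)$. We use the sum over $j$ when
$s$ is small, and the sum over $i$ otherwise.

First, $W=P(wV)-\bar P(w)$ is bounded by $R=C\ell(s+\ell)$. For fixed $i$, the
function $H$ does not depend on $j$, and $\lambda$ is proportional to $j$.
Since $B_0=\int_{-R}^R(e^{-\lambda(-y)_+}-e^{-\lambda H(y)})\,dy$, the last
identity in (\ref{alpha}) gives $|S_0|\le CR(R/\ell)^J$. Also,
$B_1\le CR^2$. Hence
\begin{equation}
|S_0|\le C\ell(s+\ell)^{J+1},\qquad|S_1|\le C\ell^2(s+\ell)^2. \label{flat}
\end{equation}

Second, assume that $s\ge C_0\ell$, and let $w$ vary in $[0,J\ell]$. As
$\E(V)=0$,
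\[
p_w(v):=\frac{P(wv)-\bar P(w)}{sw}
=\left\langle\frac{\nabla f(x_z)}s,v\right\rangle+\frac ws\,\widetilde P(w,v),
\]
where $\widetilde P$ is a polynomial with bounded coefficients. If $C_0$ is
large enough, then $\|\nabla p_w\|_2\ge1/2$ and $|p_w|\le C_1$ on
$[-1/2,1/2]^d$. The polynomials $p_w-y$, $|y|\le C_1$, then stay in a fixed
compact subset of the set $\mathcal O$ of Lemma~\ref{smooth}. The derivatives
of their coefficients with respect to $w$ are $O(1/s)$, and $s$ is bounded. By
that lemma and the chain rule, $\widetilde H(w,y)=\int\psi\,(p_w-y)_+$
satisfies
\[
|\partial_w^q\widetilde H(w,y)|\le Cs^{-q},\qquad0\le q\le J.
\]
Put $\kappa=c\theta j$, and rescale both variables in (\ref{defB}) by $sw$.
This gives $B_0=ws^2\Phi_0(w)$ and $B_1=w^2s^2\Phi_1(w)$, with
\begin{align*}
\Phi_0(w)&=\int_{-C_1}^{C_1}\int_{(-y)_+}^{\widetilde H(w,y)}
\kappa e^{-\kappa st}\,dt\,dy,\\
\Phi_1(w)&=\int_{-C_1}^{C_1}\int_{(-y)_+}^{\widetilde H(w,y)}
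\frac{e^{-\kappa st}}{\bar P(w)-swt}\,dt\,dy .
\end{align*}
The derivatives of order $q\le J$ of $\Phi_0$ and $\Phi_1$ are $O(s^{-q})$.
Expand $\Phi_0$ at $0$ to degree $J-2$, and $\Phi_1$ to degree $1$. Since
$J\ge4$, the polynomial parts of $B_0$ and $B_1$ contain only the powers
$w,\dots,w^{J-1}$, which vanish in the sum over $i$. The remainders give
\begin{equation}
|S_0|\le C\ell s^2(\ell/s)^{J-1},\qquad|S_1|\le C\ell^2s^2(\ell/s)^2.
\label{steep}
\end{equation}
For $S_0$, use (\ref{flat}) if $s\le\ell^{1/2}$ and (\ref{steep}) otherwise.
For $S_1$, use (\ref{flat}) if $s\le C_0\ell$ and (\ref{steep}) otherwise.
This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{up}]
Since $\gamma<\beta$, the ratio $\ell/h$ is bounded by a negative power of $n$
for large $n$. By the Poisson summation formula, Riemann sums of step
$J\ell/h$ approximate the integral of a compactly supported $C^\infty$
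function with an error $O(n^{-q})$ for every $q$. We apply this to the
products of $K$ with monomials. Since $\sum_z|\omega_z|=O(1)$, a Taylor
expansion at $x_0$ gives
\begin{equation}
\sum_z\omega_zf(x_z)=f(x_0)+O(h^\beta). \label{riem}
\end{equation}
For fixed $f$ and integer $\beta$, the remainder is $o(h^\beta)$. By
Proposition~\ref{block}~i) and the bounds on $\gamma$, the left-hand side of
(\ref{riem}) differs from $\E(\widehat f_n)$ by $o(1/v_n^*)$. The bias is thus
$O(1/v_n^*)$ in case a), and $o(u_n/v_n^*)$ in case b).

The $\zeta_z$ are independent, and
\[
\ell^2\sum_z\omega_z^2\sim J^d\|K\|_2^2\,\ell^{d+2}h^{-d}
=J^d\|K\|_2^2\,(u_n/v_n^*)^2 .
\]
Part a) follows from Proposition~\ref{block}~ii). Moreover,
$\sum_z\omega_z^4=o((\sum_z\omega_z^2)^2)$, so that b) follows from
Proposition~\ref{block}~ii), iii) and Lyapunov's theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{stud}]
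By Proposition~\ref{block} and the continuity of $\nabla f$, the second
differences of $(\zeta_z)$ have mean $o(\ell)$, variance
$6\tau^2\ell^2(1+o(1))$ and fourth moment $O(\ell^4)$, uniformly in $z$. Each
of them is independent of all but at most four of the others. Hence
$\E(\widehat\sigma_n^2)\sim\V(\widehat f_n)$ and
$\V(\widehat\sigma_n^2)=O(\ell^4\sum_z\omega_z^4)=o(\V(\widehat f_n)^2)$.
Slutsky's lemma concludes the proof.
\end{proof}

\section{Applications}\label{secappl}

We now take $d=1$. We first find the optimal speed on the partitions which are
used in practice, and then compare the speeds available for $C^2$ boundaries.

\subsection{Equidistant partitions}

Let the $I_{n,r}$ be consecutive intervals of length $w=1/k_n$, and put
\[
\widetilde v_n=n^{\frac{5\beta}{7\beta+3}},\qquad
w_n^*=n^{-\frac{4\beta+1}{7\beta+3}} .
\]
Then $n^{-4/7}\le w_n^*\le n^{-1/2}$, $\widetilde v_n\ge n^{1/2}$, and
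\begin{equation}
(n^2w_n^*)^{\beta/(2\beta+1)}=\widetilde v_n,\qquad
n(w_n^*)^3=1/\widetilde v_n . \label{balance}
\end{equation}

\begin{theorem}\label{equi}
Consider the estimates (\ref{lin}) with $\iota=1$ on equidistant partitions of
$[0,1]$, and fix $c>0$.\newline
a) Whatever $k_n$ and the weights, if $(\widehat f_n)$ has speed $v_n$ at
$(f,c)$ for all $f\in C^\beta_+$, then $v_n=O(\widetilde v_n)$.\newline
b) Let $k_n=\lceil1/w_n^*\rceil$, $h=\widetilde v_n^{\,-1/\beta}$ and
$\omega_{n,r}=(w/h)K((x_{n,r}-x_0)/h)$, where $x_{n,r}$ is the midpoint of
$I_{n,r}$. Then $\E_{f,c}(\widehat f_n-f(x_0))^2=O(\widetilde v_n^{\,-2})$,
uniformly as in Theorem~\ref{up}~a).
\end{theorem}

\begin{proof}
a) Suppose that $v_n/\widetilde v_n\to\infty$ along a subsequence, to which we
restrict ourselves. Decreasing $v_n$ if necessary, assume that $v_n\le n$. By
Baire's theorem and the homogeneity argument in the proof of
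Corollary~\ref{baire}, one of the sets $\mathcal F_j$ has nonempty interior.
Proposition~\ref{prolow} then gives
$v_n=O((n+n^2w)^{\beta/(2\beta+1)})$. By (\ref{balance}), we must have
$w>w_n^*$ eventually. In particular, $\lambda=ncw\ge cn^{3/7}$.

Take first $f=1$. The variables $\lambda((1+1/N_{n,r})Y^*_{n,r}-1)$ are
independent and identically distributed. By (\ref{repr}) and
Lemma~\ref{bias}~iii), their fourth moment is bounded and their variance tends
to $1$. Let $\widehat f_n'$ be an independent copy of $\widehat f_n$. The
fourth moment of $\widehat f_n-\widehat f_n'$ is then at most a constant times
its squared variance. As $v_n(\widehat f_n-\widehat f_n')$ is bounded in
probability, the Paley--Zygmund inequality yields
\begin{equation}
\Big(\sum_r\omega_{n,r}^2\Big)^{1/2}=O(\lambda/v_n),\quad\text{and so}\quad
\sum_r|\omega_{n,r}|=O(\lambda\sqrt n/v_n)=o(\lambda). \label{weights}
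\end{equation}
By Chebyshev's inequality, the bias of an estimate with speed $v_n$ is at most
of the order of $1/v_n$ plus its standard deviation. The bias at $f=1$ is
therefore $O(1/v_n)$, and Lemma~\ref{bias}~i) shows that
$\sum_r\omega_{n,r}\to1$.

Take now $f_\pm(x)=1\pm(x-x_0)/4$. In each cell, for $y>0$,
\[
\PP\Big(\sup_{I_{n,r}}f_\pm-Y^*_{n,r}>y\Big)
\le\exp\Big(-nc\int_0^w(y-x/4)_+\,dx\Big)\le e^{-\lambda y/2}+e^{-ncy^2}.
\]
With Lemma~\ref{bias}~iii), each corrected maximum has variance
$O(\lambda^{-2}+1/n)$. By (\ref{weights}), the standard deviation of
$\widehat f_n$ is $O((1+w\sqrt n)/v_n)$, and hence so is its bias.

For both signs and all cells, $W$ is uniform on $[-w/8,w/8]$, so that $B_0$
takes a single value. Since $f_++f_-=2$, Lemma~\ref{bias}~i), ii) gives
\[
\frac{\E_{f_+,c}(\widehat f_n)+\E_{f_-,c}(\widehat f_n)}2-\E_{1,c}(\widehat f_n)
=B_0\sum_r\omega_{n,r}
+O\Big(\Big(\frac{B_0}\lambda+e^{-3\lambda/4}\Big)\sum_r|\omega_{n,r}|\Big).
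\]
The right-hand side is $B_0(1+o(1))+o(1/n)$. By Lemma~\ref{bias}~iv),
\[
\min(w,nw^3)=O(B_0)=O\left((1+w\sqrt n)/v_n\right).
\]
If $w\le n^{-1/2}$, this gives $1/\widetilde v_n<nw^3=O(1/v_n)$. If
$w>n^{-1/2}$, it gives $v_n=O(\sqrt n)$. Both contradict
$v_n/\widetilde v_n\to\infty$.

b) The ratio $w/h$ is bounded by a negative power of $n$, so (\ref{riem})
holds for these weights. The mean of $f$ on $I_{n,r}$ is
$f(x_{n,r})+O(w^\beta+w^2)$, and $B_0+B_1=O(nw^3)$ by Lemma~\ref{bias}~ii).
The bias is thus $O(h^\beta+nw^3)=O(1/\widetilde v_n)$. Since
$w=O(1/\lambda)$, Lemma~\ref{bias}~iii) shows that the variance is
$O(1/(n^2wh))=O(\widetilde v_n^{\,-2})$.
\end{proof}

\subsection{Twice differentiable boundaries}

For $d=1$ and $\beta=2$, the exponents of the speeds are as follows. The first
two lines are earlier results, which assume periodic boundary conditions and
hold up to logarithmic factors.

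\begin{center}
\begin{tabular}{ll}
\hline
Trigonometric weights, \textsc{Girard} \& \textsc{Menneteau}~(2005) & $1/2$\\
Trigonometric weights, \textsc{Girard} \& \textsc{Menneteau}~(2008) & $5/9$\\
Best estimate (\ref{lin}) with $\iota=1$, equidistant partition & $10/17$\\
Best estimate (\ref{lin}), or (\ref{add}), any partition & $3/5$\\
Minimax over all estimates & $2/3$\\
\hline
\end{tabular}
\end{center}

\noindent A linear wavelet expansion amounts to a choice of weights in
(\ref{lin}). Theorem~\ref{equi} thus answers the question raised by
\textsc{Girard} \& \textsc{Menneteau}~(2005): better weights do improve the
speed of their estimate on $C^2$, but on their partition no basis can take it
beyond $n^{10/17}$. Changing the partition raises the speed to $n^{3/5}$, with
a centered Gaussian limit and no loss factor, and Corollary~\ref{stud} gives
pointwise asymptotic confidence intervals with length of order $n^{-3/5}$. By
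Theorem~\ref{low}, no further change of partition, weights or cellwise bias
correction can improve on this.

Three questions are left open: whether partitions into intervals of unequal
lengths can attain $v_n^*$ exactly, whether $v_n^*$ is attained with $\iota=1$
when $\gamma\ge4$, and whether Theorem~\ref{low} remains true for all additive
estimates when $c$ is known.

\section{Appendix}

The first lemma is a version of the Margulis--Russo formula for Poisson
processes. We derive it from the Mecke equation (\textsc{Last} \&
\textsc{Penrose}~(2017), Theorem~4.1): if $\Pi$ is a Poisson process with
finite intensity measure $\nu$, then for bounded measurable $\Psi$,
\[
\E\sum_{p\in\Pi}\Psi(p,\Pi\setminus\{p\})=\int\E\,\Psi(p,\Pi)\,\nu(dp).
\]

\begin{lemma}\label{russo}
Let $D_\varepsilon$ be the operator (\ref{defD}) for the boundary
$f+\varepsilon g$. For every bounded Borel function $\varphi$ and every
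$\varepsilon_1>0$,
\[
\E_{f+\varepsilon_1g,c}\,\varphi(Y,N)-\E_{f,c}\,\varphi(Y,N)
=\int_0^{\varepsilon_1}D_\varepsilon\varphi\,d\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the process above $I$ with boundary $f+\varepsilon_1g$, and let
$(Y_\varepsilon,N_\varepsilon)$ be computed from its points under
$f+\varepsilon g$. A point $(x,y)$ with $y>f(x)$ enters at time
$\varepsilon=(y-f(x))/g(x)$, and these times are almost surely distinct. Its
entry replaces the current pair $(Y,N)$ by $(\max(Y,y),N+1)$. Write
$\varphi(Y_{\varepsilon_1},N_{\varepsilon_1})-\varphi(Y_0,N_0)$ as the sum of
the corresponding jumps. The Mecke equation and the substitution
$y=f(x)+\varepsilon g(x)$ give the result.
\end{proof}

\begin{lemma}\label{smooth}
Let $\mathcal O$ be the open set of polynomials on $\R^d$, of degree at most
$\lfloor\beta\rfloor$, with no critical point in $[-1/2,1/2]^d$. The map
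$p\mapsto\int\psi\,p_+$ is $C^\infty$ on $\mathcal O$.
\end{lemma}

\begin{proof}
For $q\ge1$, we have
$(q+1)\,p_+^q=\langle\nabla p,\nabla(p_+^{q+1})\rangle/\|\nabla p\|_2^2$ on the
support of $\psi$. Put
$\mathcal L_p\psi=-\mathrm{div}(\psi\nabla p/\|\nabla p\|_2^2)$. Integrating
by parts $q$ times,
\[
\int\psi\,p_+=\frac1{(q+1)!}\int(\mathcal L_p^q\psi)\,p_+^{q+1}.
\]
The right-hand side is a $C^q$ function of the coefficients of
$p\in\mathcal O$, and $q$ is arbitrary.
\end{proof}

\section*{References}

\begin{description}
\item Derumigny, A. and Schmidt-Hieber, J. (2023) On lower bounds for the
bias-variance trade-off. \emph{The Annals of Statistics}, \textbf{51},
1510--1533. arXiv:2006.00278.

\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique.
\emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris},
\textbf{XIII}, 191--200.

\item Girard, S. and Jacob, P. (2003) Projection estimates of point processes
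boundaries. \emph{Journal of Statistical Planning and Inference},
\textbf{116}, 1--15.

\item Girard, S. and Jacob, P. (2004) Extreme values and kernel estimates of
point processes boundaries. \emph{ESAIM: Probability and Statistics},
\textbf{8}, 150--168.

\item Girard, S. and Menneteau, L. (2005) Central limit theorems for smoothed
extreme value estimates of Poisson point processes boundaries. \emph{Journal
of Statistical Planning and Inference}, \textbf{135}, 433--460.
arXiv:1103.5884.

\item Girard, S. and Menneteau, L. (2008) Smoothed extreme value estimators of
non-uniform point processes boundaries with application to star-shaped
supports estimation. \emph{Communications in Statistics -- Theory and
Methods}, \textbf{37}, 881--897. arXiv:1103.6112.

\item Hall, P., Park, B. U. and Stern, S. E. (1998) On polynomial estimators
of frontiers and boundaries. \emph{Journal of Multivariate Analysis},
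\textbf{66}, 71--98.

\item Jirak, M., Meister, A. and Rei\ss, M. (2014) Adaptive function
estimation in nonparametric regression with one-sided errors. \emph{The Annals
of Statistics}, \textbf{42}, 1970--2002.

\item Korostelev, A. P. and Tsybakov, A. B. (1993) \emph{Minimax Theory of
Image Reconstruction}. Lecture Notes in Statistics, \textbf{82}, Springer, New
York.

\item Last, G. and Penrose, M. (2017) \emph{Lectures on the Poisson Process}.
Cambridge University Press.

\item Menneteau, L. (2008) Multidimensional limit theorems for smoothed
extreme value estimates of point processes boundaries. \emph{ESAIM:
Probability and Statistics}, \textbf{12}, 273--307.

\item Rei\ss, M. and Selk, L. (2017) Efficient estimation of functionals in
nonparametric boundary models. \emph{Bernoulli}, \textbf{23}, 1022--1055.
arXiv:1407.4229.

\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971) On bias reduction in
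estimation. \emph{Journal of the American Statistical Association},
\textbf{66}, 524--533.
\end{description}

\end{document}
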